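# Wilks' Threshold Without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximized log-likelihood ratio $T_n$ of an $r$-dimensional convex model. Examples are the moment-constrained projection $n\,\mathrm{KL}_{\inf}$, the likelihood ratio for mixture weights, and the log-wealth of the best portfolio in hindsight. Rana, Iyer, Deep and Juneja recently calibrated $T_n$ at every sample size with the threshold $\log(1/\delta)+r\log\log(1/\delta)+O(1)$. Wilks' theorem suggests the coefficient $r/2-1$ in place of $r$, but only for a fixed regular distribution as $n\to\infty$. We prove that, for every $r\ge3$, Wilks' coefficient is exactly right in the worst case over all sample sizes, distributions and convex parameter sets. The tail of $2T_n$ at $x$ exceeds that of $\chi^2_r$ by at most a power of $\log x$, and for $r=3$ such a factor is necessary. In every dimension, we also obtain the $\chi_r^2$ moment generating function and the Brownian boundary-crossing bound, up to constants that depend only on $r$.

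## 1 Introduction

The usual way to calibrate a likelihood ratio is Wilks' theorem: twice its logarithm is approximately $\chi^2_r$. The approximation requires a finite Fisher information, and it is not uniform in the distribution. It gives no guarantee for heavy-tailed data, for rare categories, or when $\log(1/\delta)$ is comparable with the sample size. This article asks how wrong it can be when the model is convex.

Formally, let $K\subset\mathbb R^r$ be compact and convex with $0\in K$. Let $Y,Y_1,Y_2,\dots$ be i.i.d. integrable vectors such that $a(\lambda)=1+\langle\lambda,Y\rangle$ satisfies
$$a(\lambda)\ge0\ \text{ almost surely},\qquad \mathbb E\,a(\lambda)\le1\qquad(\lambda\in K).$$
We call $(K,Y)$ a *convex model of dimension $r$*, and write
$$W_n(\lambda)=\prod_{i=1}^n\bigl(1+\langle\lambda,Y_i\rangle\bigr),\qquad \ell_n=\log W_n,\qquad T_n=\max_{\lambda\in K}\ell_n(\lambda).$$

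Regret bounds calibrate $T_n$ at the cost of a multiple of $\log n$ (Cover and Ordentlich, 1996; Agrawal, Juneja and Koolen, 2021). Rana et al. (2026) removed this cost by proving
$$\mathbb Ee^{\theta T_n}\le(1-\theta)^{-r},\qquad \mathbb P\{T_n\ge t\}\le(et/r)^re^{-t}\qquad(0<\theta<1,\ t>r).\tag{1}$$
For $\chi^2_r/2$, the moment generating function is $(1-\theta)^{-r/2}$ and the tail is of order $t^{r/2-1}e^{-t}$. Their first open problem, posed for $r=2$, asks whether the power of $t$ in (1) is necessary. We show that it is too large in every dimension, and we find the correct power for all $r\ge3$.

Our results hold uniformly over all sample sizes and all convex models of dimension $r$.

1. **Wilks' tail.** For $r\ge3$, the tail of $T_n$ is at most $t^{r/2-1}e^{-t}$ up to a power of $\log t$ (Theorem 1(b)). The optimal threshold therefore agrees with Wilks' threshold in its first two terms (Corollary 4).
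2. **A necessary logarithm.** For $r=3$, no constant multiple of the $\chi^2_3$ tail is a valid bound (Proposition 3).
3. **Wilks' exponential moments.** For every $r\ge1$, the exponent $r$ in the first bound of (1) can be replaced by $r/2$, up to a constant factor (Theorem 1(a)).
4. **Brownian boundaries.** For every $r\ge1$, the sequence $(T_n)$ obeys the crossing bound of Brownian motion, up to a constant factor (Theorem 6).

The constants are not computed. The results identify the optimal threshold as $\delta\downarrow0$, and do not replace (1) as a numerical recipe.

**Roadmap.** Section 2 states the main result and outlines its proof. Section 3 treats optimality, Section 4 returns to heavy-tailed means, and Section 5 gives the anytime bound. Section 6 lists open problems. The proofs are in Appendix A.

### 1.1 Related work

**The closest results.** To our knowledge, (1) is the best earlier bound at this level of generality. For $K=[0,1]$, Ming et al. (2026) prove the exact bound $\mathbb P\{T_n\ge t\}\le e^{-t}$. For the multinomial distribution, (1) is due to R. Agrawal (2020). Mardia et al. (2020) and Guo and Richardson (2021) give further bounds in that case.

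**Wilks' theorem.** The limit theory is due to Wilks (1938), to Chernoff (1954) at boundary points, and to Owen (1990) for empirical likelihood. The finite-sample versions of Boucheron and Massart (2011) and Spokoiny (2012) assume boundedness or exponential moments. Lai (1988) and Maillard (2018) obtain crossing bounds with the power $t^{r/2}$ for exponential families, with constants that depend on the family. Chardon, Pathak and Zhivotovskiy (2026) drop regularity conditions for logistic regression, which is not a convex model in our sense.

**Borrowed ideas.** The link between maximized likelihoods and Fisher volume is classical in universal coding (Rissanen, 1996). Counting local cells by comparing a convex body with its polar is familiar from convex approximation (Arya, da Fonseca and Mount, 2023). Lemma 11 is a Margulis–Russo type argument, and Lemma 12 is an elementary relative of the estimate of Bruna, Nagel and Wainger (1988). As in Rana et al., we use the reverse submartingales of Manole and Ramdas (2023).

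## 2 Main result and proof idea

### 2.1 Examples

If the densities $f_\lambda$ depend affinely on $\lambda\in K$ and the data come from $f_0$, then $a(\lambda)=f_\lambda/f_0$ defines a convex model, and $T_n$ is its log-likelihood ratio. This covers multinomial distributions and mixtures with known components.

If $E$ is a vector of $r$ arbitrarily dependent e-values, take $Y=E-\mathbf 1$ and $K=\{\lambda\ge0:\sum_j\lambda_j\le1\}$. Then $e^{T_n}$ is the wealth of the best constant portfolio in hindsight. Moment constraints are treated in Section 4.

### 2.2 Main result

**Theorem 1.** *There are constants $C_r$ such that the following bounds hold for every convex model of dimension $r$ and every $n\ge1$.*

*(a) For $r\ge1$ and $0<\theta<1$,*
$$\mathbb Ee^{\theta T_n}\le C_r(1-\theta)^{-r/2}.$$

*(b) For $r\ge3$ and $t\ge3$,*
$$\mathbb P\{T_n\ge t\}\le C_r(\log t)^{C_r}\,t^{r/2-1}e^{-t}.$$

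The vector $Y$ may be discrete or have infinite variance, and the origin may lie on the boundary of $K$.

Part (b) does not follow from part (a), since Markov's inequality loses a factor $t$. It also needs a restriction on the dimension. For $K=[0,1]$ and a fair sign $Y$, we have $\mathbb P\{T_n\ge t\}=e^{-t}$ at $t=n\log2$, whereas the tail of $\chi^2_1/2$ is of order $t^{-1/2}e^{-t}$.

### 2.3 A proof sketch of Theorem 1

Let $\mathbb P_\lambda$ be the law with density $W_n(\lambda)$, and let $I(\lambda)$ be its Fisher information. Heuristically,
$$\mathbb P\{T_n\ge t\}\approx e^{-t}\int p(\lambda)\sqrt{\det I(\lambda)}\,d\lambda,\qquad p(\lambda)=\mathbb P_\lambda\{t\le\ell_n(\lambda)\le t+1\}.$$
We turn this into an upper bound by adding to $I$ the Hessian of a barrier for the parameter set.

Scale the relevant parameters to have diameter of order one. Since $I$ is the Hessian of a convex function, $\int\det I$ is the volume of a gradient image. This gives $\int\sqrt{\det I}=O(t^{r/2})$, and hence part (a).

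Part (b) needs a further factor $1/t$ from $p$. The obstacle is that $I$ blows up near the boundary, and $p$ may be concentrated exactly there. We write
$$\int p\sqrt{\det I}\le\Bigl(\int p\,\|I\|\Bigr)^{1/2}\Bigl(\int p\,\frac{\det I}{\|I\|}\Bigr)^{1/2}$$
and bound the two factors by different means.

1. *Rays.* Along a ray from the origin, $p$ has integral $O(1/t)$, by a monotonicity argument. Over any convex hypersurface, $\det I/\|I\|$ has integral at most about $t^{r-1}$. Thus the second integral is at most about $t^{r-2}$.
2. *Planes.* Over any two-dimensional plane, $p$ has integral at most about $1/t$, by a Fourier argument that tolerates arbitrarily large observations. The trace of $I$ is a mixture of functions that each blow up like the inverse distance to a hyperplane. If $r\ge3$, a hyperplane is a union of planes, so the first integral is at most about $1$.

## 3 Optimality

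The first lower bound is the classical one. We state it in a form that applies to each regular model.

**Proposition 2.** *Suppose that $K$ has interior points, that $\mathbb EY=0$, and that $Y$ has a finite nonsingular covariance matrix. Then there is $\omega>0$ such that, for all $t>0$,*
$$\liminf_{n\to\infty}\mathbb P\{T_n\ge t\}\ge\omega\,\mathbb P\{\chi^2_r>2t\}.$$
*If $0$ is an interior point of $K$, then one can take $\omega=1$.*

The exponents $r/2$ and $r/2-1$ in Theorem 1 therefore cannot be lowered. The next result shows that the logarithm cannot be omitted in general.

**Proposition 3.** *Let $K$ be the unit ball of $\mathbb R^3$, let $Y$ be uniform on the unit sphere, and let $t=n(\log2-\frac12)$. There is $c>0$ such that, for all large $n$,*
$$\mathbb P\{T_n\ge t\}\ge c\sqrt{t\log t}\;e^{-t}.$$

Let $\beta_r(\delta)$ be the infimum of the $t$ such that $\mathbb P\{T_n\ge t\}\le\delta$ for all $n$ and all convex models of dimension $r$. Inverting the three tail bounds gives the following.

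**Corollary 4.** *For every $r\ge3$, as $\delta\downarrow0$,*
$$\beta_r(\delta)=\log\frac1\delta+\Bigl(\frac r2-1\Bigr)\log\log\frac1\delta+O\Bigl(\log\log\log\frac1\delta\Bigr).$$
*For $r=3$, the remainder is at least $\frac12\log\log\log(1/\delta)-O(1)$.*

## 4 Means under multiple moment constraints

Let $\mathcal L_d$ be the class of laws $\kappa$ with a finite mean $m(\kappa)$ and with $\mathbb E_\kappa f_j(X)\le B_j$ for $j=1,\dots,d$, where $f_j\ge0$ and $B_j>0$. Define
$$\mathrm{KL}^U_{\inf,d}(\nu,x)=\inf\{\mathrm{KL}(\nu,\kappa):\kappa\in\mathcal L_d,\ m(\kappa)\ge x\}.$$
A law $\eta\in\mathcal L_d$ satisfies condition (S) of Rana et al. if some member of $\mathcal L_d$ has a larger mean and satisfies every constraint strictly.

Under (S), their duality lemma identifies $n\,\mathrm{KL}^U_{\inf,d}(\hat\eta_n,m(\eta))$ with the statistic $T_n$ of a convex model of dimension $d+1$. Here $\hat\eta_n$ is the empirical law,
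$$Y=\bigl(m(\eta)-X,\ f_1(X)-B_1,\dots,f_d(X)-B_d\bigr),$$
and $K$ is the compact set of $\lambda\ge0$ for which $1+\langle\lambda,Y\rangle\ge0$ at every real value of $X$. Theorem 1 and Proposition 2 now give the following.

**Corollary 5.** *Let $d\ge2$. A threshold*
$$\log\frac1\delta+\frac{d-1}2\log\log\frac1\delta+O\Bigl(\log\log\log\frac1\delta\Bigr)$$
*is exceeded by $n\,\mathrm{KL}^U_{\inf,d}(\hat\eta_n,m(\eta))$ with probability at most $\delta$, for every $n$ and every $\eta\in\mathcal L_d$ satisfying (S). The coefficient $(d-1)/2$ is optimal for the class as soon as one such $\eta$ satisfies the assumptions of Proposition 2.*

The earlier coefficient was $d+1$. A model of dimension two is also a model of dimension three, so for $d=1$ the coefficient drops from $2$ to at most $1/2$. We do not claim that this last value is optimal.

## 5 Anytime-valid inference

For boundary crossing, neither the logarithm nor the restriction on $r$ is needed.

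**Theorem 6.** *For every convex model of dimension $r\ge1$, every integer $m\ge1$ and every $t\ge1$,*
$$\mathbb P\Bigl\{\max_{m\le n\le2m}T_n\ge t\Bigr\}\le C_r\,t^{r/2}e^{-t}.$$

In a regular model with $0$ in the interior of $K$, the maximum converges in law to $\max_{1\le s\le2}|\mathsf B_s|^2/(2s)$, where $\mathsf B$ is a Brownian motion in $\mathbb R^r$. The tail of this limit is of order $t^{r/2}e^{-t}$ (DeLong, 1981), so the bound is sharp up to its constant.

To obtain a confidence sequence, put $j=\lfloor\log_2n\rfloor$ and $u_n=\log(1/\delta)+\log(j+2)+2\log\log(j+3)$. A union bound over $j$ gives
$$\mathbb P\Bigl\{\exists n\ge1:\ T_n\ge u_n+\frac r2\log u_n+C_r'\Bigr\}\le\delta.$$
For fixed $\delta$, this threshold is $\log\log n+(r/2+1+o(1))\log\log\log n$. The threshold of Rana et al., for $r=2$, grows like $2\log\log n$.

## 6 Conclusion and open problems

In convex models of dimension at least three, heavy tails, discreteness and small samples do not change the first two terms of Wilks' threshold. We leave three questions open.

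1. *The logarithm.* Is $\mathbb P\{2T_n\ge x\}\le C_r\,\mathbb P\{\chi^2_r\ge x\}$ for $r\ge4$?
2. *Constants.* How does the best constant in Theorem 1(a) grow with $r$?
3. *Non-identical distributions.* The proof of part (a) needs only independence, whereas Lemmas 10 and 13 use identical distributions. Does part (b) hold without this assumption?

## References

- R. Agrawal (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory* 66.
- S. Agrawal, S. Juneja and W. Koolen (2021). Regret minimization in heavy-tailed bandits. *COLT*.
- S. Arya, G. da Fonseca and D. Mount (2023). Economical convex coverings and applications. *SODA*.
- S. Boucheron and P. Massart (2011). A high-dimensional Wilks phenomenon. *Probab. Theory Related Fields* 150.
- J. Bruna, A. Nagel and S. Wainger (1988). Convex hypersurfaces and Fourier transforms. *Ann. of Math.* 127.
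- H. Chardon, R. Pathak and N. Zhivotovskiy (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
- H. Chernoff (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* 25.
- T. Cover and E. Ordentlich (1996). Universal portfolios with side information. *IEEE Trans. Inf. Theory* 42.
- D. DeLong (1981). Crossing probabilities for a square root boundary by a Bessel process. *Comm. Statist. Theory Methods* 10.
- C.-G. Esseen (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9.
- F. R. Guo and T. Richardson (2021). Chernoff-type concentration of empirical probabilities in relative entropy. *IEEE Trans. Inf. Theory* 67.
- T. L. Lai (1988). Boundary crossing problems for sample means. *Ann. Probab.* 16.
- O.-A. Maillard (2018). Boundary crossing probabilities for general exponential families. *Math. Methods Statist.* 27.
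- T. Manole and A. Ramdas (2023). Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Trans. Inf. Theory* 69.
- J. Mardia, J. Jiao, E. Tánczos, R. Nowak and T. Weissman (2020). Concentration inequalities for the empirical distribution of discrete distributions. *Inf. Inference* 9.
- J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.
- Y. Nesterov and A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.
- A. Owen (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* 18.
- V. Petrov (1975). *Sums of Independent Random Variables*. Springer.
- A. Rana, S. R. Iyer, V. Deep and S. Juneja (2026). Optimal rate confidence interval for heavy-tailed means. arXiv preprint.
- J. Rissanen (1996). Fisher information and stochastic complexity. *IEEE Trans. Inf. Theory* 42.
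- V. Spokoiny (2012). Parametric estimation. Finite sample theory. *Ann. Statist.* 40.
- S. Wilks (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Ann. Math. Statist.* 9.

## Appendix A. Proofs

Sections A.1–A.3 prove Theorems 1(a) and 6. Sections A.4–A.6 prove Theorem 1(b), and Section A.7 proves the lower bounds. The letters $c$ and $C$, with or without indices, denote positive constants that depend only on $r$. We write $|S|$ for volume and $\|h\|_M^2=h^\top Mh$, and we usually drop the index $n$.

### A.1 Reductions

For the upper bounds, we may make three assumptions.

- *$\mathbb EY=0$.* Replacing $Y$ by $Y-\mathbb EY$ does not decrease any $a(\lambda)$.
- *$K$ has interior points.* Project $Y$ onto the span of $K$, and add to $K$ the unit ball of the orthogonal complement. This does not change $T_n$.
- *$Y$ is not supported on a hyperplane.* Let $Y'$ be independent and uniform on a centred ball so small that $1+\langle\lambda,Y'\rangle\ge0$ on $K$. Replacing $Y$ by $(1-\varepsilon)Y+\varepsilon Y'$ lowers $T_n$ by at most $-n\log(1-\varepsilon)$, and each statement involves finitely many $n$.

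Each $a(\lambda)$ is now a probability density, and it is almost surely positive if $\lambda$ is an interior point. Under $\mathbb P_\lambda$, the observations are i.i.d. with this density. Define
$$H(\lambda,\mu)=n\,\mathbb E\bigl(\sqrt{a(\lambda)}-\sqrt{a(\mu)}\bigr)^2,\qquad H(\lambda)=H(\lambda,0).$$
The function $H$ is continuous and convex, and $\sqrt H$ is a metric. Hölder's inequality gives $\mathbb Ea^{1-\gamma}\le(\mathbb E\sqrt a)^{2\gamma}$, so
$$\mathbb E\,W(\lambda)^{1-\gamma}\le e^{-\gamma H(\lambda)}\qquad(0\le\gamma\le1/2).\tag{2}$$

### A.2 The geometry of a Hellinger ball

Fix $\lambda_0\in K$ and $v\ge4$, and consider the convex body
$$D=\{\lambda\in K:H(\lambda,\lambda_0)\le v\}.$$
By John's theorem, there are a point $\bar\lambda$ and a centred ellipsoid $\mathcal E$ with $\mathcal E\subset D-\bar\lambda\subset r\mathcal E$. The polar $D^\circ$ of $D-\bar\lambda$ therefore satisfies $|D||D^\circ|\le C$. Put $D_s=\bar\lambda+(1-s)(D-\bar\lambda)$ for $0<s<1$, and $D_s=\emptyset$ for $s\ge1$.

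Write $\bar{\mathbb E}=\mathbb E_{\bar\lambda}$, and let
$$U=\frac Y{a(\bar\lambda)},\qquad z(\lambda)=\frac{a(\lambda)}{a(\bar\lambda)}=1+\langle\lambda-\bar\lambda,U\rangle.$$
Then $\bar{\mathbb E}U=0$. Since $\bar\lambda-(\lambda-\bar\lambda)/r\in D$ whenever $\lambda\in D$, we have
$$0\le z\le r+1\ \text{ on }D,\qquad z\ge s\ \text{ on }D_s.\tag{3}$$
In particular, $U$ is bounded, and $n\bar{\mathbb E}(z(\lambda)-1)^2\le CH(\lambda,\bar\lambda)\le Cv$ on $D$. Choose linear coordinates in which $n\bar{\mathbb E}UU^\top=v\,\mathrm{Id}$. In these coordinates, $\operatorname{diam}D\le C$.

On the interior of $D$, define
$$\Phi=n\bar{\mathbb E}[z\log z],\qquad I=\nabla^2\Phi=n\bar{\mathbb E}[UU^\top/z].$$
We have $\nabla\Phi=n\bar{\mathbb E}[U\log z]$, and $|\log z|\le C\log(2/s)|z-1|$ for $z\ge s$. By (3) and the Cauchy–Schwarz inequality,
$$I\succeq cv\,\mathrm{Id},\qquad|\nabla\Phi|\le Cv\log(2/s)\ \text{ on }D_s.\tag{4}$$

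We use a self-concordant barrier (Nesterov and Nemirovskii, 1994, Chapter 2). The interior of every convex body $D\subset\mathbb R^r$ carries a smooth function $b$, with Hessian $B\succ0$, which has the following properties.

- If $\rho=\|\mu-\lambda\|_{B(\lambda)}<1$, then $\mu$ is in the interior of $D$ and $(1-\rho)^2B(\lambda)\preceq B(\mu)\preceq(1-\rho)^{-2}B(\lambda)$.
- For all $\mu\in D$, $\langle\nabla b(\lambda),\mu-\lambda\rangle\le C$.

Since $z\ge0$ on $D$, the first property implies
$$|\langle h,U\rangle|\le z(\lambda)\|h\|_{B(\lambda)}\qquad(h\in\mathbb R^r).\tag{5}$$
Put $M=I+B$.

**Lemma 7.** *We have*
$$\int_{D_{1/v}}\sqrt{\det M}\le Cv^{r/2},\qquad\int_{D_{1/v}}\sqrt{\det M-\det I}\le C(\log v)^Cv^{(r-1)/2}.$$

*Proof.* For $s=2^j/v<1$ with $j\ge0$, let $\Lambda_s=D_s\setminus D_{2s}$ and $k=vs\ge1$. Then $|\Lambda_s|\le rs|D|$.

If $\lambda\in D_s$, then $\lambda+s(D-\bar\lambda)\subset D$, so $\nabla b(\lambda)\in(C/s)D^\circ$. By (4), the injective map $\nabla(\Phi+kb)$ sends $D_s$ into $Cv\log(2/s)D^\circ$. Its Jacobian is $\det(I+kB)$. The Cauchy–Schwarz inequality and $|D||D^\circ|\le C$ give
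$$\int_{\Lambda_s}\sqrt{\det(I+kB)}\le Cs^{1/2}\bigl(v\log(2/s)\bigr)^{r/2}.$$
Since $M\preceq I+kB$, summing over $s$ proves the first bound.

The polynomial $x\mapsto\det(I+xB)$ has nonnegative coefficients, so $\det M-\det I\le\det(I+kB)/k$. Dividing the last display by $\sqrt k$ and summing proves the second bound. ∎

Next we replace a maximum by an integral. Let $R(\lambda)=\|\nabla\ell(\lambda)\|_{M(\lambda)^{-1}}$. For a compact set $\Omega\subset D$, let
$$\Omega^+=\{\lambda\in D_{1/v}:H(\lambda,\mu)\le10\text{ for some }\mu\in\Omega\}.$$

**Lemma 8.** *We have $\mathbb E_\lambda e^{R(\lambda)}\le C$. Moreover, there is an event $\mathcal G$ with $\mathbb E[\sup_DW;\mathcal G^c]\le Ce^{-v}$ on which*
$$\sup_{\mu\in\Omega}f(\ell(\mu))\le C\rho^{-r}\int_{\Omega^+}f\bigl(\ell(\lambda)+2\rho R(\lambda)+C\bigr)\sqrt{\det M(\lambda)}\,d\lambda$$
*for every nondecreasing $f\ge0$ and every $0<\rho\le1/4$.*

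*Proof.* Under $\mathbb P_\lambda$, the vector $M^{-1/2}\nabla\ell=\sum_iM^{-1/2}U_i/z_i$ is a sum of independent centred vectors. Each has norm at most one by (5), and the total covariance is $M^{-1/2}IM^{-1/2}\preceq\mathrm{Id}$. A sum of independent centred scalars bounded by $C$, with total variance $\sigma^2$, has exponential moment at most $e^{C'\sigma^2}$. The first claim now follows from $e^{|x|}\le\sum_{\epsilon\in\{\pm1\}^r}e^{\langle\epsilon,x\rangle}$.

Let $R_0=\sup_{\mu\in D}\langle\nabla\ell(\bar\lambda),\mu-\bar\lambda\rangle$. The same argument, applied along the semi-axes of $\mathcal E$, gives $\bar{\mathbb E}e^{2R_0}\le Ce^{Cv}$. By concavity, $\sup_DW\le W(\bar\lambda)e^{R_0}$. Hence the event $\mathcal G=\{R_0\le C_1v\}$ satisfies the stated bound if $C_1$ is large.

Let $\mu\in\Omega$ and $\mu'=\mu+(2/v)(\bar\lambda-\mu)$. Convexity gives $H(\mu',\mu)\le8$. On $\mathcal G$, concavity gives $\ell(\mu')\ge\ell(\mu)-2C_1$.

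Consider the ellipsoid $F=\{\lambda:\|\lambda-\mu'\|_{M(\mu')}\le\rho\}$. It lies in $\mu'+\rho(D-\mu')\subset D_{1/v}$. On it, $H(\lambda,\mu')\le\|\lambda-\mu'\|^2_{I(\mu')}\le\rho^2$, so $F\subset\Omega^+$. By (5) and the first barrier property, $\frac12M(\mu')\preceq M(\lambda)\preceq2M(\mu')$ on $F$. Therefore $\int_F\sqrt{\det M}\ge c\rho^r$, and concavity gives $\ell(\mu')\le\ell(\lambda)+2\rho R(\lambda)$ on $F$. Integrating over $F$ completes the proof. ∎

### A.3 Proofs of Theorems 1(a) and 6

**Lemma 9.** *We have $\mathbb E\sup_DW\le Cv^{r/2}$. For $3/4\le\theta<1$ and $v\ge4$,*
$$\mathbb E\sup_{v/2\le H(\lambda)\le v}W(\lambda)^\theta\le Cv^{r/2}e^{-(1-\theta)v/4}.$$

*Proof.* The first bound follows from Lemma 8, with $f=\exp$ and $\rho=1/4$, and Lemma 7.

For the second, take $\lambda_0=0$, $\Omega=\{v/2\le H\le v\}$ and $f(x)=e^{\theta x}$. On $\Omega^+$ we have $H(\lambda)\ge v/4-10$. By the Cauchy–Schwarz inequality and (2),
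$$\mathbb E[W^\theta e^{R/2}]=\mathbb E_\lambda[W^{\theta-1}e^{R/2}]\le C(\mathbb EW^{2\theta-1})^{1/2}\le Ce^{-(1-\theta)H(\lambda)}.$$
Now integrate using Lemma 7. By Jensen's inequality, $\mathcal G^c$ contributes at most $Ce^{-\theta v}$. ∎

*Proof of Theorem 1(a).* Let $\theta\ge3/4$. The set $\{H\le4\}$ contributes at most $C$. Summing Lemma 9 over $v=8,16,\dots$ gives $C(1-\theta)^{-r/2}$. The case $\theta<3/4$ follows because $T_n\ge0$. ∎

*Proof of Theorem 6.* Write $H_m$ for $H$ at sample size $m$. For $n\ge m$, let
$$Z_n=\sup_{H_m(\lambda)=32t}W_n(\lambda)^{3m/(4n)},$$
where an empty supremum is zero. By the arithmetic–geometric mean inequality, $Z_{n+1}$ is at most the average of the $n+1$ versions of $Z_n$ obtained by deleting one observation. Hence $(Z_n)$ is a reverse submartingale for the exchangeable filtration, and $\mathbb P\{\exists n\ge m:Z_n\ge1\}\le\mathbb EZ_m$.

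Suppose that a maximizer of $\ell_n$ has $H_m>32t$. Since $\ell_n\ge0$ on the segment joining it to $0$, we have $Z_n\ge1$. Thus Lemma 9, with $\theta=3/4$, gives
$$\mathbb P\{\exists n\ge m:\ \ell_n\text{ has a maximizer with }H_m>32t\}\le Ct^{r/2}e^{-2t}.\tag{6}$$

The set $\{H_m\le32t\}$ equals $\{H_{2m}\le64t\}$, and the supremum of $W_n$ over it is a forward submartingale. By Doob's inequality and Lemma 9, it reaches $e^t$ by time $2m$ with probability at most $Ct^{r/2}e^{-t}$. ∎

### A.4 Degenerate parameters and rays

The variable $\ell(\lambda)$ is constant under $\mathbb P_\lambda$ when $a(\lambda)$ is a multiple of an indicator. We measure the distance from this situation by
$$V(\lambda)=n\inf_A\mathbb E\Bigl(\sqrt{a(\lambda)}-\mathbf 1_A/\sqrt{\mathbb P(A)}\Bigr)^2,$$
where $A$ ranges over the events of positive probability determined by $Y$. Note that $V\le H$, and that $\sqrt V$ is $1$-Lipschitz for the metric $\sqrt H$.

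We use the following fact twice. It holds because a strictly diagonally dominant matrix is invertible.

**(R)** Probability measures that give mass greater than $1/2$ to pairwise disjoint events are linearly independent.

**Lemma 10.** *There is $C_2\ge1$ such that, for every $s>0$, the set $\{V<s\}$ is covered by $(r+1)6^{r+1}$ balls $\{H(\cdot,\lambda_0)\le C_2s\}$ with $\lambda_0\in K$.*

*Proof.* Otherwise, the set contains $N=(r+1)6^{r+1}+1$ points $\lambda_j$ with $H(\lambda_j,\lambda_k)>C_2s$ for $j\ne k$. Put $\varepsilon=s/n$, so that $\varepsilon<2/C_2$. Choose events $A_j$ witnessing $V(\lambda_j)<s$, and let $\pi_j=\mathbb P(A_j)$. For large $C_2$, the law with density $a(\lambda_j)$ is within $\sqrt\varepsilon<1/4$ of $\mathbb P(\cdot\mid A_j)$ in total variation.

Suppose that $r+2$ of the $\pi_j$ form a sequence which decreases by a factor of at least $5$ at each step. From each of these events, remove the smaller ones. The resulting events are disjoint, and each keeps at least $3/4$ of its probability. This contradicts (R), since the densities $a(\lambda)$ span a space of dimension at most $r+1$.

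Hence the $\pi_j$ are covered by $r+1$ intervals of the form $(\pi_*/5,\pi_*]$. One interval contains more than $6^{r+1}$ of them, and we keep only these indices.

Let $g_j=\pi_ja(\lambda_j)$, so that $\mathbb E(\sqrt{g_j}-\mathbf 1_{A_j})^2\le\pi_*\varepsilon$. By Markov's inequality, $|g_j-\mathbf 1_{A_j}|\le1/4$ for all $j$ outside an exceptional event of probability at most $100N\pi_*\varepsilon$. On the other hand,
$$\mathbb P(A_j\triangle A_k)\ge\sqrt{\pi_j\pi_k}\;\mathbb E\Bigl(\frac{\mathbf 1_{A_j}}{\sqrt{\pi_j}}-\frac{\mathbf 1_{A_k}}{\sqrt{\pi_k}}\Bigr)^2\ge\frac{\pi_*}5(\sqrt{C_2}-2)^2\varepsilon,$$
which exceeds $100N\pi_*\varepsilon$ for large $C_2$.

Thus, in the supremum norm outside the exceptional event, the $g_j$ have norms at most $5/4$ and mutual distances at least $1/2$. By a comparison of volumes, a space of dimension at most $r+1$ contains at most $6^{r+1}$ such vectors. This is a contradiction. ∎

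Define $p_\tau(\lambda)=\mathbb P_\lambda\{\tau\le\ell(\lambda)\le\tau+1\}$.

**Lemma 11.** *For every $\lambda\in K$ and $\tau\in\mathbb R$,*
$$\int_0^1H(u\lambda)\,p_\tau(u\lambda)\,\frac{du}u\le12.$$

*Proof.* Let $h(x)=\min\{3,(x-\tau+1)_+\}$, and put
$$F(u)=\mathbb E\int_0^{W(u\lambda)}h(\log w)\,dw\in[0,3].$$
We may differentiate under the expectation, since $W(u\lambda)$ is a polynomial in $u$ with integrable coefficients. With $a_i=1+u\langle\lambda,Y_i\rangle$ and $\ell=\ell(u\lambda)$, this gives
$$uF'(u)=n\,\mathbb E_{u\lambda}\bigl[h(\ell)(1-1/a_1)\bigr]\qquad(0<u<1).$$

The variable $1-1/a_1$ is centred under $\mathbb P_{u\lambda}$. Let $a'$ be an independent copy of $a_1$, and let $\ell'$ be $\ell$ with $a_1$ replaced by $a'$. Then
$$uF'(u)=\frac n2\,\mathbb E_{u\lambda}\bigl[(h(\ell)-h(\ell'))(1/a'-1/a_1)\bigr].$$
The two factors never have opposite signs. If $\ell\in[\tau,\tau+1]$, the first has modulus at least $\min\{1,|\log(a'/a_1)|\}$.

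Condition on the sample and integrate over $a'$, using $|w-1|\min\{1,|\log w|\}\ge(\sqrt w-1)^2$. With $a=a(u\lambda)$, we obtain
$$uF'(u)\ge\frac n2\,p_\tau(u\lambda)\inf_{y>0}\mathbb E\bigl(\sqrt{a/y}-1\bigr)^2.$$
The infimum equals $1-(\mathbb E\sqrt a)^2$, which is at least $H(u\lambda)/(2n)$. Integrating over $u$ completes the proof. ∎

### A.5 Planes

**Lemma 12.** *Let $S\subset\mathbb R^2$ be compact and convex. Let $\varphi$ be twice continuously differentiable near $S$, with $\nabla^2\varphi\succeq\kappa\,\mathrm{Id}$ for some $\kappa>0$. Then*
$$\Bigl|\int_Se^{i\varphi}\Bigr|\le C\kappa^{-1}\log(2+\kappa|S|).$$

*Proof.* We may assume that $\min_S\varphi=0$. Let $A(y)=|S\cap\{\varphi\le y\}|$, so that $A(y)\le\min\{2\pi y/\kappa,|S|\}$. By the Brunn–Minkowski inequality, $\sqrt A$ is concave, and the integral equals $\int_0^\infty e^{iy}A'(y)\,dy$.

The range $y\le1$ contributes at most $2\pi/\kappa$. On $[x,2x]$, the function $A'=2\sqrt A\,(\sqrt A)'$ is a product of two nonnegative monotone functions, bounded by $2\sqrt{A(2x)}$ and $\sqrt{A(x)}/x$. Integration by parts shows that this range contributes at most $CA(2x)/x\le C\min\{1/\kappa,|S|/x\}$. Sum over $x=1,2,4,\dots$. ∎

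In the rest of A.5 and in A.6, $r\ge3$ and $t$ exceeds a large constant depending on $r$. We write $x\lesssim y$ for $x\le C(\log t)^Cy$. A quantity is *negligible* if it is at most $Ce^{-c\log^2t}$.

Let $\log^2t\le s\le128t$, $\lambda_0\in K$ and $v=16C_2s$. We use the notation of A.2 for this $\lambda_0$ and $v$, with
$$\Omega=\{\lambda\in K:s/2\le V(\lambda)\le s,\ H(\lambda,\lambda_0)\le v/16\}.\tag{7}$$
By the triangle inequality,
$$V(\lambda)\ge4c_1v\quad\text{and}\quad H(\lambda,\lambda_0)\le v/4\qquad(\lambda\in\Omega^+),\tag{8}$$
for some $0<c_1\le1/16$. Fix $\tau\le2t$, and put $p=p_\tau\mathbf 1_{\Omega^+}$.

**Lemma 13.** *We have $p\le Cv^{-1/2}$. Moreover, $\int_\Pi p\lesssim t/v^2$ for every two-dimensional affine plane $\Pi$.*

*Proof.* Let $L=C_3t/v$, with $C_3$ large enough that $L\ge8$. Put $w=L\sqrt v\log^2t$ and $G=\ell(\bar\lambda)$. In the first two steps we show that, on $\Omega^+$,
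$$p(\lambda)\le Cv^{-1/2}\,\mathbb P_\lambda\{|\Phi(\lambda)+G-\tau|\le4w\}+\text{negligible}.\tag{9}$$
This implies the first claim. In the third step we integrate (9) over $\Pi$.

*Step 1: truncation.* Let $\xi$ and $\xi'$ be independent copies of $\log a(\lambda)$ under $\mathbb P_\lambda$, and put $\Delta=\xi-\xi'$. For $y>0$ and $A=\{|\log(a/y)|\le1\}$,
$$\mathbb E_\lambda\min\{1,(\xi-\log y)^2\}\ge\mathbb E(\sqrt a-\sqrt y\,\mathbf 1_A)^2\ge V(\lambda)/(4n).$$
The last inequality holds because normalizing a nonzero vector at most doubles its distance from a unit vector; it is trivial if $\mathbb P(A)=0$. By (8), $n\,\mathbb E_\lambda\min\{1,\Delta^2\}\ge c_1v$.

Let $k=n\,\mathbb P_\lambda\{|\xi|>L/2\}$ and $\gamma=1/L$. The quantity $(1-\gamma)a+\gamma-a^{1-\gamma}$ is nonnegative, and it is at least $a/4$ when $|\log a|>L/2$. Hence $\mathbb Ea^{1-\gamma}\le1-k/(4n)$, and
$$p(\lambda)\le e^{\gamma(\tau+1)}\,\mathbb E_\lambda W^{-\gamma}\le\exp(3v/C_3-k/4).$$
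If $k\ge c_1v/4$, this is negligible for large $C_3$, and (9) holds. We may therefore assume that $k<c_1v/4$, so that
$$n\,\mathbb E_\lambda\bigl[\min\{1,\Delta^2\};|\Delta|\le L\bigr]\ge c_1v/2.$$

*Step 2: smoothing.* Generate each summand of $\ell(\lambda)$ by drawing a pair $(\xi_i,\xi_i')$ and selecting one of its members with a fair sign $\epsilon_i$. Outside an event of probability $e^{-cv}$, the pairs determine a set $J$ of indices with
$$|\Delta_i|\le L\quad(i\in J),\qquad c_1v/4\le\sum_{i\in J}\min\{1,\Delta_i^2\}\le v.$$
Given the pairs and the signs outside $J$, we have $\ell(\lambda)=Z+\frac12\sum_{i\in J}\epsilon_i\Delta_i$, where $Z$ is fixed.

By the Kolmogorov–Rogozin inequality in the form of Esseen (1968), a sum $\sum_i\epsilon_ix_i$ falls in a given unit interval with probability at most $C(\sum_i\min\{1,x_i^2\})^{-1/2}$. Since $\sum_{i\in J}\Delta_i^2\le L^2v$, Hoeffding's inequality shows that $|\ell(\lambda)-Z|>w$ has negligible probability. Thus, up to negligible terms,
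$$p(\lambda)\le Cv^{-1/2}\,\mathbb P_\lambda\{|Z-\tau|\le w+1\}\le Cv^{-1/2}\,\mathbb P_\lambda\{|\ell(\lambda)-\tau|\le3w\}.$$

Finally, $\ell(\lambda)-G=\sum_i\log z_i(\lambda)$ has mean $\Phi(\lambda)$ under $\mathbb P_\lambda$. Its variance is at most $n\bar{\mathbb E}[z\log^2z]\le n\bar{\mathbb E}(z-1)^2\le Cv$, and its terms are bounded by $C\log v$ by (3). By Bernstein's inequality, it is within $w$ of its mean outside a negligible event. This proves (9).

*Step 3: integration.* Let $S=\Pi\cap D_{1/v}$, so that $|S|\le C$. Put $g=\log a(\bar\lambda)$ and $\phi_u(\lambda)=\mathbb E_\lambda e^{iug}$. The function $\phi_u$ is affine in $\lambda$, and $\phi_u^n$ is the characteristic function of $G$ at $u$. Majorizing the indicator in (9) by a Fejér kernel gives
$$\int_S\mathbb P_\lambda\{|\Phi(\lambda)+G-\tau|\le4w\}\,d\lambda\le Cw\int_{|u|\le1/(4w)}\Bigl|\int_Se^{iu\Phi}\phi_u^n\Bigr|\,du.\tag{10}$$

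Fix $u\ne0$. Cauchy's formula gives
$$\phi_u^n=\frac{n!\,e^n}{2\pi n^n}\int_{-\pi}^\pi e^{-in\vartheta}\exp\{n(e^{i\vartheta}\phi_u-1)\}\,d\vartheta,$$
and the prefactor is at most $C\sqrt n$. The exponent in braces is affine in $\lambda$. Its real part is $-q_\vartheta(\lambda)$, where
$$q_\vartheta(\lambda)=n\,\mathbb E_\lambda[1-\cos(\vartheta+ug)]\ge0.$$

Let $q^*_\vartheta=\min_Sq_\vartheta$, and write $e^{-q_\vartheta}=\int_{q^*_\vartheta}^\infty e^{-y}\mathbf 1\{q_\vartheta\le y\}\,dy$. Each set $S\cap\{q_\vartheta\le y\}$ is convex, and the phase is $u\Phi$ plus an affine function. By (4), Lemma 12 applies with $\kappa=c|u|v$, after conjugation if $u<0$. Hence
$$\Bigl|\int_Se^{iu\Phi}\phi_u^n\Bigr|\le C\,\frac{\log(2+|u|v)}{|u|v}\,\sqrt n\int_{-\pi}^\pi e^{-q^*_\vartheta}\,d\vartheta.$$

We claim that the last integral is at most $C/\sqrt n$. Suppose that $q^*_\vartheta\le y$, and put $\zeta=2\pi\sqrt{y/n}$. By Markov's inequality, under some $\mathbb P_\lambda$ with $\lambda\in S$, the angle $ug$ is within $\zeta$ of $-\vartheta$ modulo $2\pi$ with probability at least $7/8$. The densities indexed by $S$ span a space of dimension at most three. By (R), there cannot be four such values of $\vartheta$ at mutual distances greater than $2\zeta$. Therefore $|\{\vartheta:q_\vartheta^*\le y\}|\le C\sqrt{y/n}$, which proves the claim.

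The inner integral in (10) is also at most $|S|$ in modulus. Hence (10) is at most $Cw(\log v)^2/v$. By (9), $\int_\Pi p\lesssim v^{-3/2}w\lesssim t/v^2$. ∎

### A.6 Proof of Theorem 1(b)

We keep the notation of A.5, and put $\Gamma=\det I/\|I\|$, where $\|I\|$ is the largest eigenvalue of $I$.

**Lemma 14.** *We have $\int p\,\|I\|\lesssim t/v$ and $\int p\,\Gamma\lesssim v^{r-2}$.*

*Proof.* We prove the first bound in Step 1 and the second in Steps 2–4.

*Step 1: hyperplanes.* Since $r\ge3$ and $\operatorname{diam}D\le C$, Lemma 13 and Fubini's theorem show that the integral of $p$ over any hyperplane is $\lesssim t/v^2$. The same holds for its integral over $\mathbb R^r$.

Fix a value of $U$. The part of $\int p/z$ on which $z\ge1/2$ is at most $2\int p$. The remaining part vanishes unless $|U|\ge c$. By (3), it then equals
$$\int_{1/v}^{1/2}\frac{dx}{x|U|}\int_{\{z=x\}}p\ \lesssim\ \frac t{v^2}.$$
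Since $\|I\|\le n\bar{\mathbb E}[|U|^2/z]$ and $n\bar{\mathbb E}|U|^2=rv$, the first bound follows.

*Step 2: Euclidean balls.* Let $\lambda\in\Omega^+$ and $\alpha=4c_1v/H(\lambda)$. By (8) and $V\le H$, we have $\alpha\le1$. Convexity gives $H((1-\alpha)\lambda,\lambda)\le\alpha H(\lambda)\le v/4$. Thus $(1-\alpha)\lambda\in D$ by (8), and so $\alpha|\lambda|\le\operatorname{diam}D$. In other words, $H(\lambda)\ge cv|\lambda|$ on $\Omega^+$.

By Lemma 11, the integral of $p$ with respect to length along any ray from the origin is at most $C/v$. In polar coordinates, this gives
$$\int_{|\lambda-\mu|\le x}p(\lambda)\,d\lambda\le Cx^{r-1}/v\qquad(\mu\in\mathbb R^r,\ x>0).\tag{11}$$

*Step 3: convex hypersurfaces.* We claim that every convex body $Q\subset D_{1/(2v)}$ satisfies
$$\int_{\partial Q}\Gamma\lesssim v^{r-1}.\tag{12}$$
By (4), $|\nabla\Phi|\le A$ on $Q$, where $A=Cv\log v$.

Suppose first that $Q$ is a polytope. For $\lambda$ in the relative interior of a facet with outer unit normal $\nu$, and for $0<x<A$, consider $y=\nabla\Phi(\lambda)+x\nu$. The map $(\lambda,x)\mapsto y$ is injective, because $\lambda$ is the unique maximizer of $\langle y,\cdot\rangle-\Phi$ on $Q$. Its Jacobian is the determinant of the form $I$ restricted to $\nu^\perp$, which is at least $\det I/(\nu^\top I\nu)\ge\Gamma$. Its image lies in a ball of radius $2A$. Hence $A\int_{\partial Q}\Gamma\le CA^r$.

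The general case follows by approximation with inscribed polytopes, since $\Gamma$ is continuous.

*Step 4: averaging.* Let $d(\lambda)$ be the distance from $\lambda$ to $\partial D$. On $D_{1/(2v)}$, it lies between $d(\bar\lambda)/(2v)$ and $r\,d(\bar\lambda)$.

Suppose that $\lambda\in D_{1/v}$ and $|\mu-\lambda|\le d(\lambda)/2$. Then $\mu\in D_{1/(2v)}$, and both $z(\mu)/z(\lambda)$ and $d(\mu)/d(\lambda)$ lie in $[1/2,3/2]$. In particular, $|\mu-\lambda|\le d(\mu)$ and $\Gamma(\lambda)\le C\,\Gamma(\mu)$. Therefore
$$\Gamma(\lambda)\le C\int_{D_{1/(2v)}}\mathbf 1\{|\mu-\lambda|\le d(\mu)\}\,\frac{\Gamma(\mu)}{d(\mu)^r}\,d\mu.$$
Multiply by $p(\lambda)$ and integrate. By (11) and the coarea formula,
$$\int p\,\Gamma\le\frac Cv\int_{D_{1/(2v)}}\frac\Gamma d=\frac Cv\int_{d(\bar\lambda)/(2v)}^{r\,d(\bar\lambda)}\frac{dx}x\int_{\{d=x\}\cap D_{1/(2v)}}\Gamma.$$
For almost every $x$, the inner integral is zero or is taken over part of the boundary of the convex body $\{d\ge x\}\cap D_{1/(2v)}$. The second bound now follows from (12). ∎

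*Proof of Theorem 1(b).* Bounded values of $t$ are covered by the constant, so let $t$ be large.

Consider first a set $\Omega$ of the form (7). We use $\sqrt{\det M}\le\sqrt{\det I}+\sqrt{\det M-\det I}$. Lemma 14 and the Cauchy–Schwarz inequality control the first term, and Lemmas 7 and 13 control the second. Uniformly in $\tau\le2t$,
$$\int_{\Omega^+}p_\tau\sqrt{\det M}\lesssim t^{1/2}v^{(r-3)/2}+v^{r/2-1}\lesssim t^{r/2-1},\tag{13}$$
because $r\ge3$ and $v\le Ct$.

Apply Lemma 8 with $f=\mathbf 1_{[t,\infty)}$ and $\rho=1/\log^2t$. The event $\{\max_\Omega\ell\ge t\}\cap\mathcal G^c$ has probability at most $Ce^{-t-v}$. For each $\lambda\in\Omega^+$,
$$\mathbb P\{\ell+2\rho R+C\ge t,\ 2\rho R>1\}\le e^{C-t}\,\mathbb E_\lambda\bigl[e^{2\rho R};R>1/(2\rho)\bigr]\le Ce^{-t-1/(4\rho)},$$
and
$$\mathbb P\{\ell(\lambda)\ge t-C-1\}\le\sum_{\tau\in\mathbb Z\cap[t-C-2,\,2t]}e^{-\tau}p_\tau(\lambda)+e^{-2t}.$$
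Integrating these two bounds, using (13) and Lemma 7, we obtain
$$\mathbb P\{\max_\Omega\ell\ge t\}\lesssim t^{r/2-1}e^{-t}.$$

By (6) with $m=n$, it suffices to consider parameters with $H\le32t$, and these satisfy $V\le32t$. By Lemma 10, those with $V\ge\log^2t$ are covered by $O(\log t)$ sets of the form (7). Those with $V<\log^2t$ are covered by $O(1)$ balls $\{H(\cdot,\lambda_0)\le C_2\log^2t\}$. By Lemma 9 and Markov's inequality, each such ball contributes $\lesssim e^{-t}$. A union bound completes the proof. ∎

### A.7 The lower bounds

*Proof of Proposition 2.* Let $\Sigma$ be the covariance of $Y$, and put $S_n=n^{-1/2}\sum_iY_i$. Since $\max_{i\le n}|Y_i|=o_P(\sqrt n)$, Taylor's formula gives
$$\ell_n(h/\sqrt n)=\langle h,S_n\rangle-\tfrac12h^\top\Sigma h+o_P(1),$$
uniformly over bounded $h$. Take $h=\Sigma^{-1}S_n$, which converges in law to $N(0,\Sigma^{-1})$.

Every compact subset of the interior of the cone generated by $K$ lies in $\sqrt nK$ for large $n$. Let $\omega$ be the $N(0,\Sigma^{-1})$-measure of this cone. The claim follows because the direction and the $\Sigma$-norm of the limit are independent. ∎

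*Proof of Proposition 3.* Let $\lambda$ lie in the shell $\mathcal S=\{n^{-1/2}\le1-|\lambda|\le2n^{-1/2}\}$. The coordinate $X=\langle\lambda,Y\rangle/|\lambda|$ is uniform on $[-1,1]$. Direct integration shows that $I(\lambda)=n\,\mathbb E[YY^\top/a(\lambda)]$ has a radial eigenvalue of order $n\log n$ and two tangential eigenvalues of order $n$. Since $a\ge n^{-1/2}$ and $1-X^2\le4a$,
$$\|Y/a(\lambda)\|^2_{I(\lambda)^{-1}}\le C/\log n.\tag{14}$$
On an $I(\lambda)$-ball of fixed radius about $\lambda$, every value of $a$ therefore changes by a factor $1+o(1)$. Such a ball lies in $K$, and on it both $I$ and $-\nabla^2\ell$ change by factors $1+o(1)$.

Under $\mathbb P_\lambda$, the variable $\log a(\lambda)$ has density $e^{2x}/(2|\lambda|)$ on $[\log(1-|\lambda|),\log(1+|\lambda|)]$. Its mean is $\log2-\frac12+O(n^{-1/2})$. Its density and moments are uniformly bounded, and its variance is bounded away from zero. The local limit theorem (Petrov, 1975, Chapter VII) thus gives $p_t(\lambda)\ge c/\sqrt n$. It also shows that the log-likelihood of either half of the sample has density at most $C/\sqrt n$.

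For a large constant $A$, let $F_\lambda$ be the event that all of the following hold:

- $t\le\ell(\lambda)\le t+1$;
- the log-likelihood of each half has a gradient at $\lambda$ with $I(\lambda)^{-1}$-norm at most $A$;
- the log-likelihood of the first half has Hessian at $\lambda$ at most $-I(\lambda)/4$.

Each gradient condition fails with probability at most $3/A^2$. By (14) and Chebyshev's inequality, the Hessian condition fails with probability $o(1)$. Each of these conditions involves only one half of the sample, and given that half, the first condition has probability at most $C/\sqrt n$. Hence $\mathbb P_\lambda(F_\lambda)\ge c/\sqrt n$, and so $\mathbb P(F_\lambda)\ge ce^{-t}/\sqrt n$.

On $F_\lambda$, for $\|h\|_{I(\lambda)}\le30A$,
$$\ell(\lambda+h)\le\ell(\lambda)+2A\|h\|_{I(\lambda)}-\|h\|^2_{I(\lambda)}/10.$$
The maximizer of $\ell$ is therefore unique and lies within $I(\lambda)$-distance $30A$ of $\lambda$. It follows that the set of $\lambda\in\mathcal S$ for which $F_\lambda$ occurs has volume at most $C(n^3\log n)^{-1/2}$. This set is empty unless $T_n\ge t$. By Fubini's theorem,
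$$C(n^3\log n)^{-1/2}\,\mathbb P\{T_n\ge t\}\ge\int_{\mathcal S}\mathbb P(F_\lambda)\,d\lambda\ge ce^{-t}/n.$$
Since $t$ is proportional to $n$, this proves the claim. ∎
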